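# Coordinating Interbank Lending Games: The Fastest Order of Best Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interbank lending games of Tong, de Keijzer, Wang and Ventre, $m$ lenders divide their cash among $n$ borrowers. Best responses converge to the unique equilibrium if a coordinator always selects the most eager lender. We determine how much faster any coordinator can be. In every game with $m,n\ge2$, as the target error tends to zero and in the worst case over initial profiles, the fastest order needs $\Theta(mn/(n+\log m))$ best responses per bit of accuracy. The eager order needs $\Theta(m)$. It is therefore optimal up to a constant factor exactly when $n=\Omega(\log m)$. For $2\le n=o(\log m)$ and generic budgets we also find the leading constant: the optimum is $(1+o(1))N/\log_2m$, where $N$ is the dimension of the smallest face of the strategy space containing the equilibrium. The lower bound holds for almost every initial profile near the equilibrium and for any step-sizes fixed in advance. The matching order uses full best responses and works from every initial profile.

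## 1 Introduction

Banks with spare reserves lend them to banks that are short of cash, at rates that respond to supply within a corridor set by the central bank. Since the loans are negotiated bilaterally, the market settles through a sequence of revisions. Each time one lender reallocates its cash, the rates move, and the other lenders have a reason to revise in turn.

Tong, de Keijzer, Wang and Ventre [1] model this market as a potential game with a unique pure Nash equilibrium, and prove that several best-response dynamics converge to it. In their *eager* dynamics, the lender with the most to gain moves next. They point out that this rule can be read as the policy of a central coordinator.

We ask how far this policy can be improved. Our coordinator knows the game and all current loans exactly, and has unlimited computing power. Its only instrument is the choice of who moves next, and the chosen lender acts selfishly. We measure speed by the number of moves needed, asymptotically, to halve the distance to the equilibrium. We call this the number of *moves per bit*. All logarithms are binary.

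### 1.1 Our Contributions

We consider games with $m\ge2$ lenders and $n\ge2$ borrowers. In Section 2 we show that, near the equilibrium, a best response essentially averages the lender's error with the error in unmet demand.

In Section 3 we prove that every order needs at least $(n-1)(m-1)/(n+\log m)$ moves per bit, from almost every profile near the equilibrium. Orders that ignore the profile need at least $m-1$. Both bounds hold for arbitrary step-sizes fixed in advance. We also show that the eager dynamics needs $\Theta(m)$ moves per bit from the worst initial profile.

Section 4 contains the main construction, which shows that the first bound is tight. A choice among $m$ lenders carries $\log m$ bits of information. We construct an order that turns almost all of them into accuracy in one coordinate of one lender. Hence, with full best responses and worst-case initial profiles, the best coordinator is faster than the eager one by a factor of
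$$\Theta\Big(1+\frac{\log m}{n}\Big)$$
in every game. When $n=o(\log m)$ and no budget lies exactly at the threshold where it starts to bind, our upper and lower bounds agree up to a factor $1+o(1)$.

### 1.2 Related Work

The closest work is [1], which builds on the theory of potential games [2]. Its analysis of the eager dynamics yields a potential gap of order $1/t$ after $t$ moves, and it gives no lower bound. Rules for choosing the next player have been compared by their convergence time in load balancing [3] and by the quality of the equilibrium they reach [4]. Misiak and Dziubiński [5] study the speed of random orders in network games with linear best responses.

Best responses in a potential game are exact block coordinate ascent, and the eager rule is a greedy rule of Gauss–Southwell type. Linear convergence of such methods is well known [6, 7], and our upper bound for the eager dynamics is an instance of the usual argument. Lower bounds are known for particular rules, including the greedy [8] and cyclic [9] ones. Our local dynamics is pairwise averaging on a star graph. Pairwise averaging has been analysed under greedy [10] and random [11] schedules. These works do not determine the speed of the best state-dependent order.

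In control theory, the best rate attainable by state-dependent switching among linear maps is the *stabilizability radius* [12]. Dettmann, Jungers and Mason [13] show that for invertible $d\times d$ matrices $A_i$ it is at least $(\sum_i|\det A_i|^{-1})^{-1/d}$. Our lower bound adapts their volume argument. Their theorem does not cover full best responses, which are singular maps. The bound of Dettmann and Zhang [14] does cover singular maps, but here it gives at most $1/\log m$ moves per bit. We replace the determinant by the adjugate.

Our construction borrows two classical ideas. One is the differencing method of Karmarkar and Karp [15], which repeatedly cancels numbers of nearly equal size. The other is expansion in redundant signed digits [16]. The difficulty is to implement differencing when the only operation is averaging with one shared value, the input is adversarial, and almost no moves may be wasted.

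## 2 Preliminaries

### 2.1 Lending Games

A lending game $G$ has lenders $L=\{1,\dots,m\}$ with budgets $c_i>0$, borrowers $1,\dots,n$ with demands $d_j>0$, and rates $0<r_{\min}<r_{\max}$. Write $\kappa=r_{\max}-r_{\min}$ and $D=\sum_jd_j$.

**Strategies.** Lender $i$ chooses $s_i$ from $S_i=\{z\in\mathbb R^n_{\ge0}:\sum_jz_j\le c_i\}$. Profiles $\boldsymbol s$ range over $\boldsymbol S=\prod_iS_i$. The *unmet demand* is $s_0=d-\sum_{i\in L}s_i$.

**Utility.** Borrower $j$ pays the rate $r_j=r_{\max}-\kappa\sum_{i\in L}s_{ij}/d_j$, and lender $i$ receives $u_i=\sum_j(r_j-r_{\min})s_{ij}$.

**Equilibrium.** Equip $\mathbb R^n$ with the inner product $\langle z,z'\rangle=\sum_jz_jz'_j/d_j$ and its norm. The exact potential of [1] can then be written as
$$\Phi(\boldsymbol s)=\frac\kappa2\Big(D-\sum_{i=0}^m\|s_i\|^2\Big).$$
Let $R>0$ solve $R+\sum_i\min\{c_i,R\}=D$. By [1, Theorems 3.3 and 3.4], the unique pure Nash equilibrium $\boldsymbol s^*$ maximises $\Phi$ and is given by
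$$s_i^*=\min\{c_i,R\}\,d/D\quad(i\in L),\qquad s_0^*=R\,d/D .$$

We call $G$ *regular* if no budget equals $R$, which holds for almost all budgets. Put
$$k=|\{i:c_i\ge R\}|,\qquad N=(n-1)m+k.$$
In a regular game, $N$ is the dimension of the smallest face of $\boldsymbol S$ containing $\boldsymbol s^*$.

### 2.2 Orders and Their Speed

For $0\le i\le m$, let $x_i=s_i-s_i^*$. These errors sum to zero. Define the distance and the potential gap by
$$\Delta(\boldsymbol s)^2=\sum_{i=0}^m\|x_i\|^2,\qquad\Gamma(\boldsymbol s)=\Phi(\boldsymbol s^*)-\Phi(\boldsymbol s).$$

**Lemma 2.1.** *The best response $\hat s_i$ is the point of $S_i$ nearest to $(s_0+s_i)/2$. Moreover,*
$$\Gamma(\boldsymbol s)=\kappa\sum_{i=0}^m\Big(\langle s_i,x_i\rangle-\tfrac12\|x_i\|^2\Big)\ge\frac\kappa2\Delta(\boldsymbol s)^2 .$$

The calculation is in Appendix A.

An *order* is a sequence of lenders. At time $t$, the selected lender $i$ makes a *move*, replacing $s_i$ by $s_i+\alpha_t(\hat s_i-s_i)$, where $\alpha_t\in(0,1]$. Unless step-sizes are mentioned, $\alpha_t=1$. We write $\boldsymbol s^t$ for the profile after $t$ moves. The *eager* order selects a lender whose best response increases its utility the most.

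Let $T(\boldsymbol s,\varepsilon)$ be the least $t$ for which some order started at $\boldsymbol s$ achieves $\Delta(\boldsymbol s^t)\le\varepsilon$. The optimal number of moves per bit is
$$\tau_{\rm opt}(G)=\sup_{\boldsymbol s\in\boldsymbol S}\ \limsup_{\varepsilon\to0}\frac{T(\boldsymbol s,\varepsilon)}{\log(1/\varepsilon)} .$$
Define $\tau_{\rm eager}(G)$ in the same way for the eager order. Neither quantity depends on the norm used to measure distance.

### 2.3 Best Responses Near the Equilibrium

Fix an orthonormal basis $e_1=d/\sqrt D,e_2,\dots,e_n$ and write $x_i[\ell]=\langle x_i,e_\ell\rangle$. The first coordinate measures the error in the total amount lent. The others measure the error in its division among the borrowers.

**Lemma 2.2.** *There is $\gamma>0$ such that, on $U=\{\boldsymbol s\in\boldsymbol S:\Gamma(\boldsymbol s)<\gamma\}$, a best response of lender $i$ replaces $x_i[\ell]$ by*
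$$\begin{cases}(x_0[\ell]+x_i[\ell])/2&\text{if }\ell\ge2\text{ or }c_i>R,\\ \min\{0,(x_0[1]+x_i[1])/2\}&\text{if }\ell=1\text{ and }c_i=R,\\ 0&\text{if }\ell=1\text{ and }c_i<R.\end{cases}$$
*The set $U$ has positive Lebesgue measure in $\mathbb R^{mn}$, and no move of any step-size leaves it.*

See Appendix B for the proof. A move of $i$ preserves $x_0+x_i$. In the first case, therefore, both $x_0[\ell]$ and $x_i[\ell]$ become their average.

## 3 Lower Bound Analysis

### 3.1 Arbitrary Orders

We first show that a single order can succeed only on a small set of initial profiles.

For $p\ge1$, let $V_p=\{y\in\mathbb R^{\{0,\dots,p\}}:\sum_iy_i=0\}$, with Euclidean norm $|\cdot|$. For $1\le i\le p$, let $v_i\in V_p$ be the unit vector with entry $1/\sqrt2$ at $i$ and $-1/\sqrt2$ at $0$. The map $I-\alpha v_iv_i^\top$ moves $y_0$ and $y_i$ a fraction $\alpha$ of the way to their average.

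**Lemma 3.1.** *Let $A:V_p\to V_p$ be a product of at most $t$ such maps, with arbitrary step-sizes in $(0,1]$. For all $w\in V_p$ and $\rho,\varepsilon>0$,*
$$\operatorname{vol}\{y\in V_p:|y|\le\rho,\ |Ay+w|\le\varepsilon\}\le2^{t+2}\rho\,(2\varepsilon)^{p-1}.$$

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $A$. The adjugate of $A$ has operator norm $\sigma_1\cdots\sigma_{p-1}$. It is the product, in reverse order, of the maps
$$\operatorname{adj}(I-\alpha v_iv_i^\top)=(1-\alpha)I+\alpha v_iv_i^\top .$$
Expanding this product expresses $v_1^\top\operatorname{adj}(A)v_1$ as a convex combination of products of at most $t+1$ factors $v_i^\top v_{i'}$. Each factor equals $1$ or $1/2$. Hence $\sigma_1\cdots\sigma_{p-1}\ge2^{-t-1}$.

In the basis of right singular vectors, the set in question lies in a box with sides $2\varepsilon/\sigma_1,\dots,2\varepsilon/\sigma_{p-1},2\rho$. ∎

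Put $\nu=(n-1)(m-1)+\max\{k-1,0\}$ if $G$ is regular, and $\nu=(n-1)(m-1)$ otherwise.

**Theorem 3.2.** *Suppose $\nu\ge1$, and fix any sequence of step-sizes. For almost every $\boldsymbol s\in U$ there is $t_0$ such that every order started at $\boldsymbol s$ satisfies*
$$\Delta(\boldsymbol s^t)>\big(t^2(2^nm)^t\big)^{-1/\nu}\qquad\text{for all }t\ge t_0.$$
*For these profiles and step-sizes,*
$$\liminf_{\varepsilon\to0}\frac{T(\boldsymbol s,\varepsilon)}{\log(1/\varepsilon)}\ge\frac{\nu}{n+\log m}.$$

*Proof.* Fix the first $t$ lenders of an order. We claim that
$$\operatorname{vol}\{\boldsymbol s\in U:\Delta(\boldsymbol s^t)\le\varepsilon\}\le C\,2^{nt}\varepsilon^\nu, \tag{1}$$
where $C$ depends only on $G$. We use the numbers $x_i[\ell]$, for $i\in L$, as affine coordinates on $\mathbb R^{mn}$. They are bounded on $U$.

For $\ell\ge2$, Lemma 2.2 shows that $(x_0[\ell],\dots,x_m[\ell])\in V_m$ evolves by a product as in Lemma 3.1. Its initial value must therefore lie in a set of volume $O(2^t\varepsilon^{m-1})$. This proves (1) if $G$ is not regular or $k=0$.

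Otherwise let $F=\{i:c_i>R\}$, so that $|F|=k$. Fix the initial values $x_i[1]$ for $i\in L\setminus F$. Each of them is multiplied by $1-\alpha$ when its lender moves with step-size $\alpha$, so their whole evolution is now fixed. Consequently the vector
$$\Big(-\sum_{i\in F}x_i[1],\ (x_i[1])_{i\in F}\Big)\in V_k$$
evolves by an affine map whose linear part is as in Lemma 3.1. Its final norm must be $O(\varepsilon)$, so its initial value lies in a set of volume $O(2^t\varepsilon^{k-1})$. Fubini's theorem gives (1).

Take $\varepsilon=(t^2(2^nm)^t)^{-1/\nu}$ and sum (1) over the $m^t$ choices of lenders. The total is at most $C/t^2$, so the Borel–Cantelli lemma gives the first assertion.

From such a profile no order reaches $\boldsymbol s^*$ exactly, since it would then stay there. Hence $T=T(\boldsymbol s,\varepsilon)$ tends to infinity as $\varepsilon\to0$. Once $T\ge t_0$, we have $\nu\log(1/\varepsilon)\le T(n+\log m)+2\log T$, which gives the second assertion. ∎

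**Corollary 3.3.** *Let $m,n\ge2$ and fix the step-sizes. Let the order be deterministic or random, but independent of the initial profile. For almost every $\boldsymbol s\in U$, almost surely, $\Delta(\boldsymbol s^t)>(t^22^t)^{-1/(m-1)}$ for all large $t$. Such an order thus needs at least $m-1$ moves per bit.*

*Proof.* For a fixed order, apply Lemma 3.1 to coordinate $2$ alone and use the Borel–Cantelli lemma, with no sum over orders. For a random order, apply Fubini's theorem. ∎

This covers cyclic orders, and the randomised dynamics of [1] with selection probabilities fixed in advance.

### 3.2 The Eager Order

**Theorem 3.4.** *In every lending game, the eager dynamics with constant step-size $\alpha$ satisfies $\Gamma(\boldsymbol s^t)\le(1-\frac{\alpha}{2m})^t\,\Gamma(\boldsymbol s^0)$. If $m,n\ge2$, then for full best responses*
$$\frac{2\lfloor m/2\rfloor-1}{\log3}\le\tau_{\rm eager}(G)\le(4\ln2)\,m .$$

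The lower bound comes from an explicit self-similar trajectory. Both bounds are proved in Appendix C.

## 4 An Asymptotically Optimal Order

### 4.1 Averaging on a Star

We first treat one coordinate. A *configuration* consists of a *hub* with value $y_0$ and $m$ *leaves* with values $y_1,\dots,y_m$, where $\sum_{i=0}^my_i=0$. *Calling* leaf $i$ replaces both $y_0$ and $y_i$ by their average. The *height* $\max_{0\le i\le m}|y_i|$ never increases.

**Theorem 4.1.** *There are constants $C_m$ and a non-decreasing function*
$$\theta(m)=\frac m{\log m}\Big(1+O\Big(\sqrt{\tfrac{\log\log m}{\log m}}\Big)\Big)\qquad(m\to\infty)$$
*with the following property. Every configuration of height $H$ with $m\ge1$ leaves admits a sequence of calls whose height after $t$ calls is at most $C_mH\,2^{-t/\theta(m)}$, for all $t$.*

We use two procedures. The first is cheap when few leaves are large.

**Lemma 4.2 (Trimming).** *Suppose the height is at most $H$ and exactly $u$ leaves have $|y_i|>3H/4$. Then at most $2u+1$ calls reduce the height to at most $3H/4$. Each leaf called has $|y_i|\ge H/(2m)$ at the time of the call.*

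*Proof.* Apply the following rules until neither applies.

1. If $|y_0|>H/2$, call a leaf of largest absolute value among those of sign opposite to $y_0$. Since the values sum to zero, this leaf has $|y_i|\ge H/(2m)$. The new value has absolute value at most $H/2$.
2. If $|y_0|\le H/2$, call a leaf with $|y_i|>3H/4$, if there is one. The new value has absolute value at most $3H/4$.

No call creates a leaf with $|y_i|>3H/4$, so rule 2 is used at most $u$ times. Rule 1 is never used twice in succession. ∎

The second procedure applies when many leaves are large. For large $m$, put
$$\lambda=\lceil\log m\rceil,\quad K=\big\lceil\sqrt{\lambda\log\lambda}\,\big\rceil,\quad J=\Big\lfloor\frac m{2^K\lambda^{13}}\Big\rfloor,\quad M=\Big\lfloor\frac J{\lambda^6}\Big\rfloor .$$
Note that $\log M=\log m-O(K)$.

**Lemma 4.3 (Collection).** *Let $m$ exceed a suitable absolute constant. Suppose the height is at most $H$ and at least $m/\lambda^2$ leaves have $|y_i|>3H/4$. Then, for some $Q\ge1$, there is a sequence of at most $(K+O(\log\lambda))Q$ calls such that:*

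- *every leaf called had $|y_i|\ge H/(2m)$ before the sequence began;*
- *at the end, $Q$ of the called leaves have $|y_i|\le M^{-K}H$.*

We say that these $Q$ leaves are *collected*. Each gains about $K\log m$ bits at a cost of about $K$ calls. We prove the lemma in Section 4.2.

*Proof of Theorem 4.1.* Scale so that $H=1$. For bounded $m$, repeated trimming suffices. For large $m$, we work in stages $q=0,1,\dots$, where stage $q$ begins with height at most $H_q=(3/4)^q$. In stage $q$, apply Lemma 4.3 with $H=H_q$ for as long as its hypothesis holds, and then apply Lemma 4.2. If the configuration becomes zero, continue arbitrarily.

Let
$$\Lambda=K\log M-\log(2m)=K\log m\,\big(1-O(K/\lambda)\big)>0.$$
A leaf collected in stage $q$ can next be called in stage $q'$ only if $M^{-K}H_q\ge H_{q'}/(2m)$, that is, only if $H_{q'}\le2^{-\Lambda}H_q$. In particular, every stage terminates.

Let $0<\varepsilon<1$. During the stages with $H_q>\varepsilon$, each leaf is collected at most $1+\log(1/\varepsilon)/\Lambda$ times. There are at most $1+3\log(1/\varepsilon)$ such stages, and afterwards the height is at most $\varepsilon$. The number of calls they make is at most
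$$\big(K+O(\log\lambda)\big)\,m\Big(1+\frac{\log(1/\varepsilon)}\Lambda\Big)+\Big(\frac{2m}{\lambda^2}+1\Big)\big(1+3\log(1/\varepsilon)\big).$$
Since $(\log\lambda)/K\le K/\lambda$, this equals
$$\frac m{\log m}\big(1+O(K/\lambda)\big)\log(1/\varepsilon)+O(mK).$$
The sequence of calls does not depend on $\varepsilon$, so the claimed decay follows. Taking running maxima makes $\theta$ non-decreasing without changing its asymptotic form. ∎

### 4.2 The Collection Procedure

If the hub holds $y$ and we call a leaf holding nearly $-y$, both values become much smaller. We will arrange for almost every call to be of this kind. The next lemma shows that symmetric random values can be paired in this way, and that the results are again symmetric.

Let $\mu$ be a symmetric distribution with a density, supported on $[-a,a]$. Divide this interval into $M$ equal *cells*. Let $Z$ and $Z'$ be independent rows, each consisting of $J$ independent samples from $\mu$.

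For each cell $C$, the *partner* of the $i$-th entry of $Z$ lying in $C$ is the $i$-th entry of $Z'$ lying in $-C$. If there is no such entry, the partner is a *fresh* independent sample from $\mu$ conditioned on $-C$. Let $\operatorname{merge}(Z,Z')$ be the row obtained by averaging each entry of $Z$ with its partner. No entry of $Z'$ is used twice.

**Lemma 4.4.** *The entries of $\operatorname{merge}(Z,Z')$ are independent. They have a common symmetric density, supported on $[-a/M,a/M]$ and determined by $\mu$, $a$ and $M$. The expected number of fresh partners is at most $\sqrt{JM}$.*

*Proof.* Condition on the cells of all $2J$ entries. The pairs (entry, partner) are then independent. A pair whose entry lies in $C$ has law $\mu_C\otimes\mu_{-C}$, where the subscript denotes conditioning. This law does not depend on the cells of $Z'$, and the cells of $Z$ are independent.

Unconditionally, the pairs are therefore independent with law $\sum_C\mu(C)\,\mu_C\otimes\mu_{-C}$. This law has a density and is invariant under negation. The sum of a pair has absolute value at most the cell width $2a/M$.

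The number of entries of $Z$ in $C$, minus the number of entries of $Z'$ in $-C$, has mean zero and variance at most $2J\mu(C)$. Its positive part thus has mean at most $\sqrt{J\mu(C)/2}$. Summing over the cells and applying the Cauchy–Schwarz inequality gives the last claim. ∎

We plan calls backwards using the following identity. Suppose that $z_{q-1}=2z_q-g_q$ for $q=1,\dots,t$. Starting from hub value $y_0$, call distinct leaves with values $g_1,\dots,g_t$. By induction, the $q$-th call leaves the hub and the called leaf at
$$z_q+2^{-q}(y_0-z_0). \tag{2}$$
If the leaf values are only within $\eta$ of the $g_q$, there is an additional error of at most $\eta$.

*Proof of Lemma 4.3.* Scale so that $H=1$, and set
$$b=\lambda^2,\qquad W=2^Kb,\qquad P=WJ,\qquad Q=bP\le m/\lambda^9,$$
$$h=\frac1{16\lambda^2},\qquad\eta=\frac h{2b^2},\qquad w=\lceil\log(2/\eta)\rceil=O(\log\lambda).$$
Steps 1–3 turn the given values into symmetric random ones. Step 4 plans the cancellations, and Step 5 carries them out.

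**Step 1: five stocks.** The absolute values sum to at least $3m/(4\lambda^2)=12mh$, so the positive values sum to at least $6mh$. The hub contributes at most $1\le mh$ to this sum, and the leaves below $2h$ contribute at most $2mh$. Hence at least $mh$ leaves lie in $[2h,1]$.

By the pigeonhole principle, at least $mh\eta=m/(512\lambda^8)$ of these leaves lie within $\eta$ of some $a^+\in[2h,1]$. Likewise, there is a cluster of this size in $[-1,-2h]$ within $\eta$ of some $a^-\in[-1,-2h]$. We will call only leaves of these two clusters. Since $2h\ge1/(2m)$, this gives the first assertion.

For every $z\in[a^-,a^+]$, one of $2z-a^+$ and $2z-a^-$ lies in $[a^-,a^+]$. We can therefore plan $w$ calls backwards from any target in this interval. By (2), calling $w$ unused cluster leaves brings the last of them within $2^{1-w}+\eta\le2\eta$ of the target.

Do this $6Q$ times for each of the targets $0,\pm h,\pm2h$. This takes $30Qw$ calls. The clusters are large enough, because $30Qw\le m/(512\lambda^8)$ for large $m$.

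From now on, measure all values in units of $h$. We have five *stocks* of $6Q$ leaves each, lying within $b^{-2}$ of $-2,-1,0,1,2$ respectively. Only these leaves will be called again, so the hub stays in $[-3,3]$.

**Step 2: accurate placements.** Given a target $z_b\in[-1,1]$, plan $b$ calls backwards as follows. For $z_q\in[-1,1]$, choose an unused leaf from the stock nearest to $2z_q$, and let $g_q$ be its exact value. Then $|z_{q-1}|\le\frac12+b^{-2}\le1$.

By (2), these $b$ calls bring the hub and one leaf within
$$\zeta=2^{2-b}\le M^{-K}$$
of the target. We call this a *placement*. Placements are expensive, so we use them only to supply a few missing values.

**Step 3: cheap random samples.** Form $P$ *blocks*. For each block, reserve $2b$ leaves from stock $1$ and $2b$ leaves from stock $-1$. Denote their values by $g_q^+$ and $g_q^-$, for $1\le q\le2b$. In total, this reserves $2Q$ leaves from each of the two stocks.

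Independently for each block, draw $Y_{2b}$ uniformly from $[-1,1)$. Going backwards, let $g_q=g_q^+$ if $Y_q\ge0$, and $g_q=g_q^-$ otherwise. Let $Y_{q-1}$ be $2Y_q-g_q$, reduced modulo $2$ into $[-1,1)$.

Suppose $Y_q$ is uniform on $[-1,1)$. Given its sign, $2Y_q-g_q$ is uniform on a translate of $[-1,1)$ by at most $b^{-2}$. Hence $Y_{q-1}$ is again uniform on $[-1,1)$, and the reduction changes its value with probability at most $b^{-2}/2$.

Call a block *good* if no reduction changes a value. In a good block, the $2b$ calls in (2) produce $b$ leaves within $\zeta$ of $Y_{b+1},\dots,Y_{2b}$. For any other block, we produce such leaves by $b$ placements instead. A block fails to be good with probability at most $1/b$, so the expected number of these placements is at most $P$.

We obtain $Q=bP$ *samples*. Divide them into $b$ groups according to the index $q$. The $P$ samples in one group come from different blocks, so they are independent and uniform. Different groups are dependent, but we will only add expectations across groups.

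**Step 4: the cancellation plan.** Arrange the samples of one group in $W$ rows of length $J$. For $1\le r\le W$, let $Z_r^0$ be row $r$ multiplied by $1/2$. For $r\le0$, let $Z_r^0$ be fictitious independent rows with the same law. Define
$$Z_r^\ell=\operatorname{merge}\big(Z_r^{\ell-1},\,Z_{r-2^{\ell-1}}^{\ell-1}\big),\qquad\ell=1,\dots,K,$$
using $a=M^{-(\ell-1)}$ and independent auxiliary randomness in each merge.

The row $Z_r^\ell$ depends only on the initial rows and auxiliary randomness with row indices in $(r-2^\ell,r]$. The two arguments of each merge are therefore independent. By induction, Lemma 4.4 applies at every level, and the entries of $Z_r^K$ have absolute value at most $M^{-K}$.

In the merges with $1\le r\le W$, call a partner *missing* if it is fresh or belongs to a row of index at most $0$. There are fewer than $2^KJ$ partners of the latter kind. Since $M\le J/\lambda^6$ and $K\le\lambda$, the expected number of missing partners in one group is at most
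$$2^KJ+KW\sqrt{JM}\le2P/b .$$

We supply each missing partner by a placement. Adding over the $b$ groups and including Step 3, the expected number of placements is at most $3P$. Fix an outcome of all the random choices that needs at most $3P$ placements.

**Step 5: execution.** First produce all samples and all missing partners, on distinct leaves. Then use one more placement to bring the hub within $\zeta$ of $0$. The placements use at most $(3P+1)b\le4Q$ leaves in total, so no stock runs out.

Now process the groups one at a time, and the rows $r=1,\dots,W$ of each group in increasing order. For each position $j$ in row $r$, perform a *run* of $K+1$ calls:

1. Call the leaf holding sample $j$ of row $r$. The planned value of the hub and this leaf is now $Z_r^0(j)$.
2. For $\ell=1,\dots,K$, call the leaf holding the partner of $Z_r^{\ell-1}(j)$. The planned value of the hub and this leaf is now $Z_r^\ell(j)$.

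Every partner is available when needed. A missing partner was placed beforehand. Any other partner is an entry of $Z_{r'}^{\ell-1}$ with $1\le r'=r-2^{\ell-1}<r$, and an earlier run left it on a leaf. That entry serves as a partner at most once, so its leaf has not been called since.

We claim that every value produced in a run is within $E=M^{-K}+\zeta$ of its planned value. Inductively, the hub begins each run with absolute value at most $M^{-K}+E$. The sample has error at most $\zeta$, so the error after the first call is at most $(M^{-K}+E+\zeta)/2=E$. Each later call averages two errors of size at most $E$. This proves the claim.

The last leaf of a run is never called again. Its absolute value is at most $M^{-K}+E\le3M^{-K}$ in units of $h$, and hence at most $M^{-K}$ in the original units. So the $Q$ runs collect $Q$ distinct leaves. The total number of calls is at most
$$30Qw+2Q+4Q+(K+1)Q=\big(K+O(\log\lambda)\big)Q.\qquad∎$$

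### 4.3 The Speed of Optimal Coordination

We now return to the lending game. Set $\theta(0)=0$.

**Theorem 4.5.** *Every lending game satisfies $\tau_{\rm opt}(G)\le(n-1)\theta(m)+\theta(k)$.*

*Proof.* From any initial profile, follow the eager order until the profile enters $U$. Then let each lender with $c_i<R$ move once. By Theorem 3.4, this takes finitely many moves, independently of $\varepsilon$. By Lemma 2.2, these lenders have $x_i[1]=0$ from then on.

No later move increases any of the heights $\max_{0\le i\le m}|x_i[\ell]|$. Indeed, in each coordinate a move is either an average or has no effect, with one exception. If $c_i=R$ and $x_0[1]+x_i[1]>0$, the move sets $x_i[1]$ to $0$ and $x_0[1]$ to $x_0[1]+x_i[1]$. Feasibility gives $x_i[1]\le0$, so this does not increase the height either.

We may therefore reduce the $n$ heights to $\varepsilon/\sqrt{n(m+1)}$ one after another, which yields $\Delta\le\varepsilon$. By Theorem 4.1, each coordinate $\ell\ge2$ costs at most $\theta(m)\log(1/\varepsilon)+O_G(1)$ moves.

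For coordinate $1$, apply Theorem 4.1 with the $k$ lenders satisfying $c_i\ge R$ as leaves. Whenever the exceptional move occurs, discard that lender and restart with the remaining leaves. The discarded value is $0$, so the remaining values still sum to zero. If no leaves remain, the hub is $0$ as well.

There are at most $k$ restarts, and $\theta$ is non-decreasing. Multiplying the bounds of Theorem 4.1 over the resulting segments shows that coordinate $1$ costs at most $\theta(k)\log(1/\varepsilon)+O_G(1)$ moves. ∎

**Theorem 4.6.** *For every lending game with $m,n\ge2$, and with absolute implied constants,*
$$\tau_{\rm opt}(G)=\Theta\Big(\frac{mn}{n+\log m}\Big),\qquad\frac{\tau_{\rm eager}(G)}{\tau_{\rm opt}(G)}=\Theta\Big(1+\frac{\log m}n\Big).$$
*If, in addition, $G$ is regular and $m\ge4$, then*
$$\tau_{\rm opt}(G)=\frac N{\log m}\Big(1+O\Big(\frac n{\log m}+\sqrt{\frac{\log\log m}{\log m}}\Big)\Big).$$
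*Both estimates for $\tau_{\rm opt}$ also hold for the lower and upper limits of $T(\boldsymbol s,\varepsilon)/\log(1/\varepsilon)$, for almost every $\boldsymbol s\in U$.*

*Proof.* We have $\nu\ge(n-1)(m-1)\ge mn/4$. Theorems 3.2, 3.4 and 4.5 give
$$\frac{mn}{4(n+\log m)}\le\tau_{\rm opt}(G)\le\min\{3m,\ n\theta(m)\}=O\Big(\frac{mn}{n+\log m}\Big).$$
Together with $\tau_{\rm eager}(G)=\Theta(m)$, this proves the first two claims.

In a regular game, $\nu\ge N-n\ge N(1-2/m)$. Theorem 3.2 then gives the lower half of the refined estimate.

For the upper half, let $\delta=\sqrt{\log\log m/\log m}$. If $k\le m/\log^2m$, then $\theta(k)=O(m/\log^2m)$. Otherwise $\log k\ge\log m-2\log\log m$, and so $\theta(k)\le(1+O(\delta))k/\log m$. Since $N\ge m$, Theorem 4.5 gives $\tau_{\rm opt}(G)\le(1+O(\delta))N/\log m$ in both cases.

The lower bounds used here hold for almost every profile in $U$, and the upper bounds hold for every profile. This gives the last claim. ∎

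With a single borrower and $c_i>R$ for all $i$, Theorems 3.2 and 4.5 likewise give $\tau_{\rm opt}(G)=(1+o(1))m/\log m$.

## 5 Conclusion

For every lending game with at least two lenders and two borrowers, we have determined the best asymptotic speed of best-response dynamics up to a constant factor. When $n=\Omega(\log m)$, planning ahead improves on the worst-case speed of the eager rule by at most a constant factor. With fewer borrowers it gains a factor of order $(\log m)/n$, which no order that ignores the current loans can achieve.

These results describe a limit on coordination. The order of Section 4 is not a practical policy, since it needs exact knowledge of the loans and a very large number of lenders. Our lower bound for the eager rule concerns the worst initial profile, and we do not know whether it holds for almost every profile near the equilibrium. The leading constant of $\tau_{\rm opt}$ when $n=\Omega(\log m)$ also remains open.

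## A Proof of Lemma 2.1

Since $r_j-r_{\min}=\kappa s_{0j}/d_j$, we have $u_i=\kappa\langle s_0,s_i\rangle$. Put $p=(s_0+s_i)/2$. If lender $i$ switches to $z$, the unmet demand becomes $2p-z$, and its utility becomes
$$\kappa\langle2p-z,z\rangle=\kappa\big(\|p\|^2-\|z-p\|^2\big).$$
This proves the first claim.

For the second, sum the identity
$$\|s_i\|^2-\|s_i^*\|^2=2\langle s_i,x_i\rangle-\|x_i\|^2=2\langle s_i^*,x_i\rangle+\|x_i\|^2$$
over $0\le i\le m$. The middle expression gives the stated formula for $\Gamma$. The last one gives
$$\Gamma(\boldsymbol s)=\frac\kappa2\Delta(\boldsymbol s)^2+\kappa\sum_{i=0}^m\langle s_i^*,x_i\rangle. \tag{3}$$
The final term is the derivative of $-\Phi$ at $\boldsymbol s^*$ in the direction $\boldsymbol s-\boldsymbol s^*$. It is non-negative because $\boldsymbol s^*$ maximises $\Phi$ on the convex set $\boldsymbol S$. ∎

## B Proof of Lemma 2.2

The budget constraint of lender $i$ is the half-space $\langle z,e_1\rangle\le c_i/\sqrt D$. Let $z$ be the projection of $(s_0+s_i)/2$ onto this half-space, and put $\bar x=(x_0+x_i)/2$.

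Both $s_0^*$ and $s_i^*$ are multiples of $e_1$. Hence $z-s_i^*$ has coordinates $\bar x[\ell]$ for $\ell\ge2$, and its first coordinate is
$$\min\Big\{\frac{c_i-\min\{c_i,R\}}{\sqrt D},\ \ \frac{R-\min\{c_i,R\}}{2\sqrt D}+\bar x[1]\Big\}.$$
For small $\Delta(\boldsymbol s)$, this gives the three stated cases. Moreover, $z$ is then close to the strictly positive vector $s_i^*$. So $z\in S_i$, and $z$ is the best response. By Lemma 2.1, a small enough $\gamma$ makes $\Delta$ this small throughout $U$.

The set $U$ is non-empty and relatively open in the full-dimensional polytope $\boldsymbol S$, so it has positive measure. By concavity, no move decreases $\Phi$, so no move leaves $U$. ∎

## C Proof of Theorem 3.4

**Upper bound.** Lender $i$ can switch to the feasible strategy $s_i-x_i/2=(s_i+s_i^*)/2$. This changes $s_0$ to $s_0+x_i/2$, and changes $\Phi$ by
$$\frac\kappa2\Big(\langle s_i-s_0,x_i\rangle-\tfrac12\|x_i\|^2\Big).$$
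Sum over $i\in L$ and use $\sum_{i\in L}x_i=-x_0$. By Lemma 2.1, the total is
$$\frac\kappa2\Big(\sum_{i=0}^m\langle s_i,x_i\rangle-\frac12\sum_{i=1}^m\|x_i\|^2\Big)\ge\frac{\Gamma(\boldsymbol s)}2 .$$
The best response of the eager lender therefore gains at least $\Gamma(\boldsymbol s)/(2m)$. By concavity, a step of size $\alpha$ gains at least $\alpha$ times as much. This proves the bound on $\Gamma(\boldsymbol s^t)$. For $\alpha=1$, Lemma 2.1 gives $\Delta(\boldsymbol s^t)=O(e^{-t/(4m)})$, so $\tau_{\rm eager}(G)\le(4\ln2)m$.

**Lower bound.** Let $p=2\lfloor m/2\rfloor$, and let $\rho\in(0,1)$ solve $2\rho^p+\rho^{p-1}=1$. Then $\rho^{p-1}\ge1/3$. Since $p$ is even, $z=-\rho$ satisfies
$$2z^p=1+z^{p-1}. \tag{4}$$

Start from $x_i=\beta z^{i-1}e_2$ for $1\le i\le p$, with $x_m=0$ if $m$ is odd. The entries of $e_2$ sum to zero and $\boldsymbol s^*$ is strictly positive, so this profile lies in $U$ for small $\beta\ne0$. By (4),
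$$x_0=-\beta\,\frac{1-z^p}{1-z}\,e_2=\beta z^{p-1}e_2 .$$

By Lemma 2.2 and (3), lender $i$ would gain $\kappa\|x_i-x_0\|^2/4$ by moving. Lender $1$ has the largest error, and its sign is opposite to that of $x_0$. It is therefore the unique eager lender. By (4), its move replaces $x_1$ by $\beta z^pe_2$.

After a cyclic relabelling of the first $p$ lenders, the new profile has the same form, with $\beta z$ in place of $\beta$. The argument did not use the individual budgets, so it repeats at every step. Hence $\Delta(\boldsymbol s^t)=\rho^t\Delta(\boldsymbol s^0)$, and
$$\tau_{\rm eager}(G)\ge\frac1{\log(1/\rho)}\ge\frac{p-1}{\log3}.\qquad∎$$
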